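# Does Computational Hardness Help Against Static Corruptions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *static* adversary chooses the positions it will tamper with (pixels, data providers, or parties in a protocol) before any data is drawn. By the theorem of Kahn, Kalai and Linial and its recent extensions to large alphabets, control of a vanishing fraction of $n$ independent blocks suffices to fix a Boolean outcome. The strategies behind these theorems search through exponentially many assignments. This leaves room for resilience based on computational hardness.

We obtain such attacks in *polynomial time*. For every product distribution and Boolean function, a black-box algorithm finds $O(n/\log n)$ blocks, a bit $b$, and $n^{0.01}$ assignments to those blocks, such that on 99% of the inputs one of the assignments produces $b$. On the Boolean cube, $b$ can be any value of constant initial probability, and the bound is then optimal even for unbounded attackers.

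Our main result allows interaction. The outcome of every $r$-round full-information protocol, with messages of any length, can be fixed by a polynomial-time black-box adversary who statically corrupts $O(n/\log^{(r)}n)$ parties. Resisting efficient coalitions of linear size therefore takes $\log^*n-O(1)$ rounds, which is tight. As a consequence, any efficient broadcast protocol that achieves this in fewer rounds implies infinitely-often one-way functions.

## 1 Introduction

Many impossibility results in robust learning show that a damaging perturbation exists without showing how to find it. Mahloujifar and Mahmoody [MM19] asked whether a learner can exploit this gap, and showed that for product distributions it cannot. An efficient adversary who changes $O(\sqrt n)$ of $n$ independent blocks can make any event of constant probability almost certain. This gives evasion attacks, poisoning attacks, and attacks on coin tossing. Later work made the bounds optimal [EMM20] and covered Gaussian space [BEMN25].

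These adversaries decide *where* to tamper after seeing the data. Often that freedom is absent. A sticker covers a fixed part of an image, and a data provider is compromised before it collects its data.

**Is resilience to static corruptions possible?** This is the collective coin flipping problem of Ben-Or and Linial [BL85]. Some functions of $n$ fair bits resist all coalitions of size $cn/\log^2n$ [AL93], so the $\sqrt n$ bound no longer applies. Kahn, Kalai and Linial [KKL88] showed that $O(n/\log n)$ bits always suffice.

For arbitrary alphabets, a sublinear bound was conjectured by Friedgut [Fri04]. Chattopadhyay and Gurumukhani [CG26] recently proved the bound $O(n/\sqrt{\log n})$, and Friedgut [Fri26] then reached $O(n/\log n)$ for monotone functions on $[0,1]^n$. With interaction, coalitions of linear size can be tolerated in $\log^*n+O(1)$ rounds [RZ01, Fei99].

**Is *computational* resilience possible?** The attacks in this literature are existential. For example, [KKL88] adds one influential variable to the coalition at a time, and each addition doubles the cost of evaluating the strategy. The efficient attacks for randomly located corruptions [MM17, MMM19] need a constant fraction of the blocks to gain a constant bias. This leads to our question.

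> *Can a classifier, a learner, or a protocol withstand a sublinear number of static corruptions when the attacker runs in polynomial time?*

### 1.1 Our Results

We give a negative answer for all product distributions.

**Theorem 1.1 (Informal: one round).** *Given oracle access to a Boolean function $f$ and a sampler for a product distribution on $n$ blocks, a polynomial-time adversary can select $O(n/\log n)$ blocks and a bit $b$ in advance, and then obtain $f=b$ with probability $0.99$. On the uniform Boolean cube, if $\mathbb E f=\Omega(1)$, it can take $b=1$.*

See Theorem 3.1 for the formal version. In general the adversary cannot choose $b$. If $f=1$ means that no block takes a certain value of probability $1/n$, then the honest blocks alone cause $f=0$ with constant probability.

For learning, this gives evasion attacks with a fixed mask and a short fixed list of patches (Theorem 3.3). It also gives poisoning attacks by a fixed set of data providers who use only correct labels (Corollary 3.6).

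**Theorem 1.2 (Informal: many rounds).** *For every $r$-round full-information protocol with $n$ parties and arbitrary message distributions, a polynomial-time black-box adversary can statically corrupt $O(n/\log^{(r)}n)$ parties, announce a bit, and obtain it with probability $0.99$.*

Here $\log^{(r)}$ is the $r$-fold logarithm; see Theorem 3.4. Together with [RZ01, Fei99], this shows that restricting a black-box adversary to polynomial time saves at most $O(1)$ rounds. If the parties keep private coins, sampling their next messages from the transcript may be hard. Corollary 3.5 shows that this can save more rounds only if infinitely-often one-way functions exist.

**Further related work.** The closest antecedent of Theorem 1.1 with algorithmic content is the "It Ain't Over Till It's Over" theorem [MOO10], in the form proved by Eldan, Wigderson and Wu [EWW23]. Consider a function on the uniform cube with constant variance and all influences at most $\tau$. They show that resampling a random set of density $\rho\ge C\log\log(1/\tau)/\log(1/\tau)$ typically gives each value with probability at least $\exp(-\widetilde O(1/\rho))$. Theorem 3.1 has no hypothesis on the influences or the alphabet, and has no logarithmic loss. In exchange, it adds some chosen blocks to the random set and, for general alphabets, guarantees only one value.

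For several rounds, the lower bounds of [RSZ02, FHHHZ19, CGRS25] use unbounded adversaries and restrict the message length. The strongest [CGRS25] is $O(n/\log^{(r)}n)$ for one-bit messages. Theorem 1.2 attains that rate efficiently and for all message lengths.

### 1.2 Technique: Playing Coalitions Against Each Other

**Two outcomes.** Let one coalition try to increase $f$ while another tries to decrease it. We transfer blocks from the second to the first, one at a time. The value of the game can rise by at most $1$ in total, so at a typical stage it has small total influence. After a few influential blocks are averaged out, it is then nearly constant, and one side wins almost always. This is a threshold argument of Margulis–Russo type, related in spirit to the use of small total influence in [CG26, Fri26].

To make the winning strategy efficient, we replace maximum and minimum by their soft versions at inverse temperature $K=O(\log n)$. A win in the soft game means that a *random* move succeeds with probability at least $e^{-K}$. The analysis needs a variance inequality for real-valued functions (Lemma 4.1). Its proof builds on the sorting and binary expansion method of [BKKKL92].

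**Many outcomes.** In a protocol, the right coalition for the later rounds depends on the first round. As in [CGRS25], we steer the first round so that a predetermined coalition works. We do this by fixing an outcome with $N$ possible values. To lose only one logarithm per round, both the number of blocks and the running time must be $\exp(\operatorname{polylog}N)$.

We give each value $v$ a tiny coalition that tries to avoid $v$. They cannot all succeed. Searching their joint moves would take time exponential in $N$, but a greedy covering procedure defeats one of them much faster. This yields an efficiently testable event, of probability at least $1/(2N)$, on which $v$ can be obtained and which few blocks can destroy. A second transfer argument raises the probability of any such event to almost $1$.

## 2 Preliminaries

**General notation.** Throughout, $\mu=\mu_1\times\dots\times\mu_n$ is a product distribution with finite support $\Omega=\Omega_1\times\dots\times\Omega_n$. We write $x[y_A]$ for $x$ with its blocks in $A$ replaced by those of $y$, and $x[i\to a]$ for $x$ with block $i$ set to $a$. A partial assignment $y_A$ is a *patch*. A *$p$-random set* contains each index independently with probability $p$.

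The symbols $\mathbb E_A$ and $\operatorname{Var}_A$ denote expectation and variance over the blocks in $A$ with the other blocks fixed. An unsubscripted $\mathbb E$ averages over all randomness, including any random sets. The *influence* of block $i$ is $\operatorname{Inf}_i(g)=\mathbb E\operatorname{Var}_i g$. It is convex in $g$.

We use two standard facts [O'D14].

- **Efron–Stein decomposition.** There is an orthogonal decomposition $g=\sum_Sg_S$ with $\mathbb E_Ag=\sum_{S\cap A=\emptyset}g_S$.
- **Hypercontractivity.** On the uniform Boolean cube, the part of $g$ of degree at most $L$ satisfies $\|g^{\le L}\|_2^2\le3^L\|g\|_{4/3}^2$.

### 2.1 Basic Definitions for Static Attacks

**Definition 2.1 (Processes and static attacks).** An *$r$-round process* assigns a product distribution $\mu^h$ on $n$ blocks to each history $h$ of fewer than $r$ rounds. The next round is drawn from $\mu^h$. The outcome is a function of the complete history.

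A *static attack* has oracle access to the outcome function and to a sampler for $\mu^h$, for any $h$ it chooses. It has two phases.

- **Setup.** Before the process starts, it outputs a coalition $B\subseteq[n]$ and a target outcome. It may keep a state.
- **Tampering.** In each round, it sees the blocks outside $B$ and then chooses the blocks in $B$ from their supports.

The attack *succeeds* if the outcome equals the target. It has *budget* $\delta$ if always $|B|\le\delta n$. It has *cost* $Q$ if both phases together make at most $Q$ oracle calls and take time $Q\cdot\operatorname{poly}(n,\ell)$. Here $\ell$ bounds the bit length of a block, and the polynomial is fixed throughout the paper.

**Grouping.** For $k\le n$, we can partition $[n]$ into $k$ intervals of size at most $2n/k$ and regard each interval as one block. An attack with budget $\delta$ on the grouped process has budget $2\delta$ on the original one. We say that an attack *uses $k$ intervals* if, for a partition into at most $k$ intervals determined by its parameters, its coalition is a union of intervals and it forms vectors only by copying whole intervals from samples and observed rounds.

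## 3 Polynomial-time Attacks from Computationally Influential Coalitions

We state our two technical theorems and derive the attacks from them. Their proofs are in Section 4. In each statement, $C$ is a sufficiently large absolute constant and $\varepsilon,\delta\in(0,1/2)$.

**Theorem 3.1 (Two outcomes).** *Let $K=C/(\varepsilon\delta)$ and $n\ge e^{4K}$. There is an algorithm of cost $n^2e^{O(K)}$ that, for every $\mu$ and $f:\Omega\to\{0,1\}$, outputs a set $B$ with $|B|\le\delta n$ and a bit $b$ with the following property. With probability at least $1-\varepsilon/2$ over its coins and $x\leftarrow\mu$,*
$$\Pr_{y\leftarrow\mu}\big[f(x[y_B])=b\big]\ge e^{-K}.$$
*Hence trying $\lceil e^K\ln(2/\varepsilon)\rceil$ patches sampled during setup succeeds with probability at least $1-\varepsilon$.*

*If every atom of every $\mu_i$ has probability at least $\alpha$ and $\mathbb Ef\ge\beta$, the same holds with $b=1$ and $K=C/(\alpha^3\beta^2\varepsilon\delta)$.*

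**Theorem 3.2 (Many outcomes).** *Let $N\ge2$, $\Lambda=C\ln N/(\varepsilon\delta)$ and $n\ge Q=\exp(\Lambda^8)$. There is a static attack on one-round processes with outcomes in $[N]$ that has budget $\delta$, cost $Q$, and success probability at least $1-\varepsilon$. It uses $Q$ intervals.*

### 3.1 Polynomial-time Evasion Attacks with a Fixed Mask

**Theorem 3.3.** *Fix $\alpha,\beta,\varepsilon>0$. Let instances come from a product distribution whose marginals have atoms of probability at least $\alpha$. Let a hypothesis $h$ have error at least $\beta$ with respect to a concept $c$. For large $n$, a polynomial-time algorithm with oracle access to $h$, $c$ and a sampler finds $O(n/\log n)$ positions and at most $n^{0.01}$ patches on them. With probability at least $1-\varepsilon$, one of these patches makes a fresh instance misclassified.*

*On the uniform cube, $\Omega(n/\log n)$ positions can be necessary, even for unbounded attackers.*

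*Proof.* Apply the second part of Theorem 3.1 to the indicator of $h(x)\ne c(x)$, choosing $\delta=O(1/\log n)$ so that $K=(\ln n)/200$.

For the lower bound we use the tribes example of [BL85]. Split $n=w2^w$ bits into $m=2^w$ groups of size $w$, and let $h$ err exactly when no group is all ones. The error is $(1-1/m)^m\ge1/4$. A mask of size $m/2$ misses at least $m/2$ groups. With probability at least $1-e^{-1/2}>1/3$, one of these is all ones and the attack fails. ∎

### 3.2 Polynomial-time Attacks on Multi-round Coin Tossing

**Theorem 3.4 (Main theorem).** *If $\ln^{(r)}n\ge C/(\varepsilon\delta)$, there is a static attack on $r$-round processes with Boolean outcomes that has budget $\delta$, cost $n$, and success probability at least $1-\varepsilon$.*

*Proof.* For a large constant $C_1$, put
$$K_1=e^{C_1/(\varepsilon\delta)},\qquad \delta_1=\delta/2,\qquad\varepsilon_1=\varepsilon/2,$$
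$$K_{j+1}=\exp(K_j^{26}),\qquad\delta_{j+1}=\delta_j+1/K_j,\qquad\varepsilon_{j+1}=\varepsilon_j+5/K_j.$$
Then $\delta_j\le\delta$ and $\varepsilon_j\le\varepsilon$ for all $j$. We show by induction that, for $n\ge K_j$, there is an attack on $j$-round processes with budget $\delta_j$, cost $K_j$ and success probability at least $1-\varepsilon_j$, which uses $K_j$ intervals. The case $j=1$ is Theorem 3.1 after grouping.

Consider a process with $j+1$ rounds, and let $\gamma=1/K_j$. The setup of the $j$-round attack outputs one of $N\le2^{K_j+1}$ pairs $(B,b)$. Let $Q$ be the bound of Theorem 3.2 for this $N$, with both error and budget equal to $\gamma$. Then $Q\le\exp(K_j^{25})$.

*Labeling the first round.* Given a first round $x$, run the setup of the $j$-round attack on the remaining process $O(\gamma^{-1}\ln(Q/\gamma))$ times. Estimate the conditional success probability of each run to within $\gamma$ by simulation, and keep the best run. Let $F(x)$ be its pair $(B,b)$.

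By Markov's inequality, each run has conditional success probability at least $1-\varepsilon_j-\gamma$ with probability at least $\gamma$. Hence, except with probability $\gamma/(Q+1)$, the kept run is *good*: its conditional success probability is at least $1-\varepsilon_j-3\gamma$. One evaluation of $F$ costs $\operatorname{poly}(K_j)$.

We use independent coins for distinct $x$, drawn on demand and stored. For every fixing of all these coins, $F$ is a function with at most $N$ values.

*The attack.* Apply the setup of Theorem 3.2 to $F$. It returns a coalition $B'$ and a target $(B,b)$. Corrupt $B\cup B'$ and announce $b$. In the first round, use $B'$ to reach a point $x$ with $F(x)=(B,b)$. Then continue with the run kept for $x$. Corrupted blocks that are not needed in a round are sampled honestly.

The first round fails with probability at most $\gamma$. At most $Q+1$ points are ever labeled, each with fresh coins, so all kept runs are good except with probability $\gamma$. The total failure probability is therefore at most $\varepsilon_j+5\gamma$. The cost is at most $Q^2\operatorname{poly}(K_j)\le K_{j+1}$. The common refinement of the two partitions has at most $K_j+Q\le K_{j+1}$ intervals. This completes the induction.

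Finally, $t_j=52\ln K_j$ satisfies $t_{j+1}=52e^{t_j/2}\le e^{t_j}$. For $C\ge52C_1$ we have $t_1\le\ln^{(r)}n$, so $t_r\le\ln n$ and $K_r\le n$. ∎

**Corollary 3.5 (Fewer rounds require one-way functions).** *For all $\varepsilon,\delta$ there is a constant $c$ such that the following holds if infinitely-often one-way functions do not exist. Consider a uniform $n$-party protocol with at most $\log^*n-c$ rounds, whose parties run in time $\operatorname{poly}(n)$, have independent private coins, and communicate only by broadcast. Let its output be a polynomial-time Boolean function of the transcript. For all large $n$, a polynomial-time rushing adversary can statically corrupt $\delta n$ parties and obtain an announced output with probability at least $1-\varepsilon$.*

*Proof.* Conditioned on a transcript $h$, the parties' coins remain independent. So the next round has a product distribution $\mu^h$, and the protocol is a process.

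Under our assumption, Impagliazzo and Luby [IL89] show that every polynomial-time function has an efficient sampler of random preimages, with any prescribed inverse-polynomial statistical error on average, for all large input lengths. Apply this to the map from coins to partial transcripts. We get an efficient sampler for $\mu^h$ whose error, averaged over honest histories of any given length, is at most $1/n$.

Run the attack of Theorem 3.4 with error $\varepsilon/2$, using this sampler. For large $c$, the proof above bounds its cost, its number of intervals, and $r$ by an integer $Q\le\ln\ln n$.

To compare with the exact sampler, prepare for each $h$ a table of $Q+1$ independent samples of $\mu^h$. One serves as the real next round, and the others answer sampler calls. Couple each of the latter optimally with an approximate sample. Every history the attack uses is described by a *recipe* that selects a table entry for each round and interval. There are at most $r(Q+1)^{Qr}$ recipes, and each fixed recipe produces an honestly distributed history. So the two executions differ with probability at most $r(Q+1)^{Qr+1}/n=o(1)$. ∎

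### 3.3 Polynomial-time Poisoning Attacks

**Corollary 3.6.** *Suppose a deterministic learner collects data from $n$ providers in $r$ rounds. In each round, the providers send independent batches of correctly labeled examples, whose distributions may depend on earlier rounds. Let $P$ be an efficiently computable predicate of the final hypothesis. A polynomial-time black-box adversary can select $O(n/\log^{(r)}n)$ providers and a bit $b$ in advance, and obtain $P=b$ with probability $0.99$ using only correct labels.*

*Proof.* Apply Theorem 3.4 with outcome $P$. Every submitted batch lies in the support of an honest distribution. ∎

## 4 Product Spaces Have Computationally Influential Coalitions

### 4.1 A Variance Inequality for Arbitrary Alphabets

For $u:\Omega_i\to[0,1]$ and $\theta>0$, define
$$\Psi_\theta(u)=\min_{z:\Omega_i\to\mathbb R}\big\{\mathbb E(u-z)^2+\theta(\max z-\min z)\big\}.$$
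This is convex in $u$, being a partial minimum of a jointly convex function. With $\sigma^2=\operatorname{Var}u$,
$$\tfrac14\min(\sigma^2,\theta\sigma)\le\Psi_\theta(u)\le\min(\sigma^2,\theta).\tag{1}$$
For the upper bound, take $z=\mathbb Eu$ or $z=u$. The lower bound follows from $\sigma\le\|u-z\|_2+(\max z-\min z)/2$. We write $\Psi^i_\theta g$ for $\Psi_\theta$ applied to $g$ as a function of block $i$.

**Lemma 4.1.** *Let $g:\Omega\to[0,1]$, let $L\ge1$, let $j\ge0$ be an integer, and put $\theta=2^{-j}/L$. If $\operatorname{Inf}_i(g)<\theta^49^{-L}$ for every $i$, then*
$$\operatorname{Var}g\le32\sum_i\mathbb E\,\Psi_\theta^ig+\frac{4j}L\sum_i\operatorname{Inf}_i(g).$$

*Proof.* By continuity we may assume that all probabilities are dyadic. Splitting atoms changes none of the quantities, so we may take each $\mu_i$ to be uniform on $\{0,\dots,2^m-1\}$.

*Sorting.* For real numbers,
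$$(a\wedge a'-b\wedge b')^2+(a\vee a'-b\vee b')^2\le(a-b)^2+(a'-b')^2.$$
It follows that both $\Phi=\operatorname{Var}$ and $\Phi=\Psi_\theta$ satisfy
$$\Phi(u\wedge u')+\Phi(u\vee u')\le\Phi(u)+\Phi(u').\tag{2}$$
For the variance, write it as half the mean squared difference of two independent values. For $\Psi_\theta$, take minimizers $z,z'$ and use $z\wedge z'$ and $z\vee z'$. The sum of their ranges is at most that of $z$ and $z'$.

Pick a block $l$ and two values $a<a'$. Replace the restrictions of $g$ to $x_l=a$ and $x_l=a'$ by their pointwise minimum and maximum, respectively. This preserves $\operatorname{Var}g$, $\operatorname{Inf}_l$ and $\mathbb E\Psi_\theta^l$. By (2), it does not increase $\operatorname{Inf}_i$ or $\mathbb E\Psi^i_\theta$ for $i\ne l$.

Each step that changes $g$ permutes its values and strictly increases $\sum_xg(x)\sum_ix_i$. So finitely many steps make $g$ nondecreasing in every block, and we assume this from now on.

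*Binary expansion.* Write each block as $m$ bits, most significant first. Let $u$ be a nondecreasing $[0,1]$-valued function of one block, with variance $\sigma^2$. Flipping bit $t$ changes $u$ by at most $2^{1-t}$ on average, by telescoping over dyadic intervals. So bit $t$ has influence at most $\min(\sigma^2,2^{-t})\le\sigma2^{-t/2}$. The sum of the bit influences is at most
$$2j\sigma^2+\sum_{t>2j}\sigma2^{-t/2}\le2j\sigma^2+3\cdot2^{-j}\sigma.\tag{3}$$

Index the Fourier characters of the $nm$ bits by $S=(S_1,\dots,S_n)$, and define the seminorms
$$\|h\|_{(i)}^2=\sum_{S\ne\emptyset}\frac{|S_i|}{|S|}\hat h(S)^2.$$
Let $\sigma_i^2=\operatorname{Var}_ig$. Split $g-\mathbb E_ig=a_i+b_i$, where $b_i=(g-\mathbb E_ig)\mathbf 1[\sigma_i>\theta]$. Then
$$\operatorname{Var}g=\sum_i\|g-\mathbb E_ig\|_{(i)}^2\le2\sum_i\Big(\|a_i\|_2^2+\|b_i^{\le L}\|_2^2+\frac1L\sum_S|S_i|\,\hat b_i(S)^2\Big).$$

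The first term is $\mathbb E[\sigma_i^2\mathbf 1[\sigma_i\le\theta]]$. For the second, Markov's inequality gives $\Pr[\sigma_i>\theta]\le\theta^29^{-L}$. Hypercontractivity and Hölder's inequality then give
$$\|b_i^{\le L}\|_2^2\le3^L\Pr[\sigma_i>\theta]^{1/2}\|b_i\|_2^2\le\theta\,\mathbb E\big[\sigma_i\mathbf 1[\sigma_i>\theta]\big].$$
Since $\sigma_i$ does not depend on block $i$, (3) bounds the third term by
$$\frac{2j}L\operatorname{Inf}_i(g)+3\theta\,\mathbb E\big[\sigma_i\mathbf 1[\sigma_i>\theta]\big].$$
Altogether, $\operatorname{Var}g\le8\sum_i\mathbb E\min(\sigma_i^2,\theta\sigma_i)+(4j/L)\sum_i\operatorname{Inf}_i(g)$. Now apply (1). ∎

### 4.2 Fixing a Bit Using a Soft Game

We prove Theorem 3.1. Define the soft maximum and soft minimum over the blocks in $A$, and their gap on one block, by
$$S_A^{\pm}g=\pm\tfrac1K\ln\mathbb E_Ae^{\pm Kg},\qquad D_ig=S_i^+g-S_i^-g.$$
Put $I(g)=\sum_i\mathbb E_xD_ig(x)$.

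The operators $S_A^\pm$ are monotone and preserve the range $[0,1]$. They satisfy $S_A^-\le\mathbb E_A\le S_A^+$ and $S_A^\pm S_{A'}^\pm=S^\pm_{A\cup A'}$. The gap $D_i$ is convex in $g$. For disjoint sets,
$$S_A^+S_{A'}^-g\le S_{A'}^-S_A^+g,\tag{4}$$
which is concavity of the harmonic mean applied to $e^{Kg}$.

**Claim 4.2.** *For $g:\Omega\to[0,1]$, we have $\Psi^i_{1/K}g\le3D_ig/K$ and $\operatorname{Var}_ig\le12D_ig$.*

*Proof.* Let $u$ be $g$ as a function of block $i$, and put $a=S^-u$ and $b=S^+u$. Since $\mathbb Ee^{K(u-b)}=1$ and $e^t-1-t\ge t_+^2/2$, we get $\mathbb E(u-b)_+^2\le2(b-\mathbb Eu)/K$. Symmetrically, $\mathbb E(a-u)_+^2\le2(\mathbb Eu-a)/K$. Taking $z$ to be $u$ clipped to $[a,b]$ proves the first bound. The second follows from (1). ∎

**Construction 4.3 (Setup for two outcomes).** Let $m=\lceil\delta n/2\rceil$ and $\tau=K^{-4}9^{-K}$.

1. Choose a uniform sequence of distinct indices $i_1,\dots,i_m$ and a uniform $t\in[m]$. Put $T=\{i_1,\dots,i_{t-1}\}$, $R=\{i_{t+1},\dots,i_m\}$ and $H=S_T^+S_R^-f$.
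2. Estimate each $\operatorname{Inf}_i(H)$ to within $\tau/4$. Let $J$ be the set of indices with estimate at least $3\tau/4$.
3. Estimate the mean of $H$ to within $1/8$. Let $b=1$ if the estimate is at least $1/2$, and $b=0$ otherwise.
4. Output $b$ and $B=T\cup R\cup J$. If $|J|>\delta n/2$, output $B=\emptyset$ instead.

We have $H=\frac1K\ln\mathbb E_T\,\varphi(\mathbb E_Rf)$, where $\varphi(z)=(1-z+ze^{-K})^{-1}$. On $[0,1]$, the function $\varphi$ takes values in $[1,e^K]$ and is $e^{2K}$-Lipschitz. So two levels of sampling approximate $H(x)$ to within $\xi$, with probability $1-\xi$, at cost $\operatorname{poly}(e^K/\xi)$. Hence at cost $n^2e^{O(K)}$ all the estimates are correct except with probability $\varepsilon/8$.

**Claim 4.4.** $\mathbb E\,I(H)\le2/\delta$.

*Proof.* Let $G_t=S^+_{\{i_1,\dots,i_t\}}S^-_{\{i_{t+1},\dots,i_m\}}f$. Then $G_t=S^+_{i_t}H$, while (4) gives $G_{t-1}\le S^-_{i_t}H$. Averaging over $t$ and telescoping,
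$$\mathbb E\,D_{i_t}H\le\mathbb E[G_t-G_{t-1}]\le1/m.$$
Given $T$ and $R$, the index $i_t$ is uniform outside $T\cup R$, and $D_iH=0$ for $i\in T\cup R$. So $\mathbb E\,I(H)\le n/m$. ∎

*Proof of Theorem 3.1.* Suppose the estimates are correct. Claim 4.2 gives $|J|\le24I(H)/\tau$. By Claim 4.4 and $n\ge e^{4K}$, this exceeds $\delta n/2$ with probability at most $\varepsilon/8$.

Let $g=\mathbb E_JH$. By convexity, $I(g)\le I(H)$ and all influences of $g$ are below $\tau$. Lemma 4.1 with $j=0$ and $L=K$, together with Claim 4.2, yields
$$\operatorname{Var}g\le96\,I(H)/K.\tag{5}$$
By Chebyshev's inequality and Claim 4.4, $g(x)$ is within $1/8$ of its mean except with probability $O(1/(\delta K))\le\varepsilon/4$.

Now observe that $S_B^-f\le g\le S_B^+f$. If $b=1$, the mean of $g$ is at least $3/8$, so $S_B^+f(x)\ge1/4$. This says that
$$1+(e^K-1)\,\mathbb E_Bf(x)\ge e^{K/4},$$
and therefore $\mathbb E_Bf(x)\ge e^{-K}$. The case $b=0$ is symmetric.

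For the second part, take $R=\emptyset$ and $b=1$. We first show that
$$D_ig\le4\alpha^{-3}(S_i^+g-\mathbb E_ig).\tag{6}$$
Let $z=K(g-\mathbb E_ig)$, viewed as a function of block $i$, and let $a=\max|z|$. Hoeffding's lemma and the trivial bound give $\ln\mathbb Ee^{-z}\le\min(a^2,a)$. Since $z$ has mean zero, $\max z\ge\alpha a$, and so
$$\ln\mathbb Ee^z\ge\ln\big(1+\alpha(e^{\alpha a}-1-\alpha a)\big)\ge\alpha\ln\cosh(\alpha a)\ge\tfrac13\alpha^3\min(a^2,a).$$
This proves (6).

Telescoping with $G_t=S^+_{\{i_1,\dots,i_t\}}f$ now gives $\mathbb E\,I(H)\le8/(\alpha^3\delta)$. The size of $J$ is bounded as before. The mean of $g=\mathbb E_JH$ is at least $\beta$. By (5), $g(x)\ge\beta/2$ except with probability $\varepsilon/4$. Since $e^{K\beta/2}\ge2$, we again get $\mathbb E_Bf(x)\ge e^{-K}$. ∎

### 4.3 One Amplification Step Using Exact Averages

We turn to Theorem 3.2. The following parameters are fixed for the rest of Section 4, with $C_0$ a large absolute constant:
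$$W=\frac{1100\ln N}{\varepsilon\delta},\qquad p=\frac1{8W},\qquad\zeta=(1000W)^{-2},\qquad q=\zeta^2p,\qquad d=\Big\lfloor\frac\delta{4q}\Big\rfloor,$$
$$\eta=\frac\varepsilon{8N},\qquad s=\Big\lceil\frac{800N^2d^2}{\varepsilon\delta}\Big\rceil,\qquad\tau=(\eta/s)^{C_0W}.$$
Let $k$ be a prime in $[\tau^{-2},2\tau^{-2}]$, and put $\kappa=k^{-2}$. Note that $s\ge1/q$, $d=O(W^5)$ and $k=\exp(O(W^2))$.

We will construct an attack on $k$ blocks with budget $\delta$ and cost $k^{O(d)}=\exp(O(W^7))$. Theorem 3.2 then follows by halving $\delta$ and grouping.

Let $g$ be a Boolean function of $k$ blocks. Call block $i$ *sensitive* at $x$ if $|\mathbb E_ig(x)-g(x)|\ge\kappa$. Define Boolean functions $\operatorname{Down}g\le g\le\operatorname{Up}_Ag$ as follows.

- $\operatorname{Down}g(x)=1$ if $g(x)=1$ and fewer than $s$ blocks are sensitive at $x$.
- $\operatorname{Up}_Ag(x)=1$ if $g(x)=1$, or $\mathbb E_Ag(x)\ge\kappa$, or some block in $A$ is sensitive at $x$.

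Let $\iota_i(g)$ be the average of $\operatorname{Inf}_i(\mathbb E_Rg)$ over a $p$-random set $R$. Let $\operatorname{NS}(t)=\mathbb E\operatorname{Var}_Ag$ for a $t$-random set $A$. The Efron–Stein decomposition gives
$$\operatorname{NS}(t)=\sum_S\big(1-(1-t)^{|S|}\big)\|g_S\|_2^2,\qquad\sum_i\iota_i(g)=\sum_S|S|(1-p)^{|S|}\|g_S\|_2^2\le\frac{\operatorname{NS}(p)}p.\tag{7}$$
In particular, $\operatorname{NS}(t)/t$ is nonincreasing.

**Lemma 4.5.** *Suppose $\nu=\operatorname{Var}g\ge\eta$, and $J$ contains every $i$ with $\iota_i(g)\ge\tau$. For a $q$-random set $A$,*
$$\mathbb E\big[\operatorname{Up}_{A\cup J}g-\operatorname{Down}g\big]\ge qW\nu/2.$$

*Proof.* For every set $A'$, we have $\mathbb E[\operatorname{Up}_{A'}g-g]\ge\mathbb E\operatorname{Var}_{A'}g-\kappa$, and the right side increases with $A'$. Since $\kappa\le qW\nu/2$, we may assume
$$\operatorname{NS}(q)\le qW\nu\qquad\text{and}\qquad\mathbb E\operatorname{Var}_Jg\le qW\nu\le\nu/4.$$
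We show that many inputs then have at least $s$ sensitive blocks.

*Step 1: applying Lemma 4.1.* Let $h$ be the average of $\mathbb E_J\mathbb E_Rg$ over a $p$-random $R$. We have $\operatorname{NS}(p)\le pW\nu=\nu/8$. Therefore
$$\operatorname{Var}h\ge\nu-2\operatorname{NS}(p)-\mathbb E\operatorname{Var}_Jg\ge\nu/2.$$
By convexity and (7), the influences of $h$ are below $\tau$ and sum to at most $W\nu$.

Put
$$s'=\lceil4s/\zeta\rceil,\qquad j=\lceil\log_2(512s'/(p\eta))\rceil,\qquad L=16jW,\qquad\theta=2^{-j}/L.$$
Since $j=O(\log(s/\eta))$, we have $\tau\le\theta^49^{-L}$ for large $C_0$. Lemma 4.1 gives $\sum_i\mathbb E\Psi^i_\theta h\ge\nu/128$. By convexity and (1),
$$\sum_i\mathbb E\min(\operatorname{Var}_i\mathbb E_Rg,\ \theta)\ge\nu/128.$$

Given $R$ and the blocks of $x$ outside $R$, define for $i\in R$
$$\phi_i(a)=\mathbb E_{R\setminus\{i\}}g(x[i\to a])-\mathbb E_Rg(x),\qquad w_i=\|\phi_i\|_2^2.$$
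These are the degree-one components of the restriction of $g$ to $R$, so $\sum_{i\in R}w_i\le1/4$. The law of $R\setminus\{i\}$ does not depend on whether $i\in R$. Hence the previous bound implies
$$\mathbb E\sum_{i\in R}\min(w_i,\theta)\ge p\nu/128.\tag{8}$$

*Step 2: flat blocks contribute little.* Let $\kappa'=2\kappa/\zeta$. Call $i\in R$ *flat* if $\Pr_a[|\phi_i(a)|>\zeta]<\kappa'$. Let $X=\mathbb E\sum_{i\text{ flat}}w_i$. We claim that $X<p\nu/256$.

Suppose otherwise. Then $k\kappa'\le\zeta^2X$ by the choice of $k$. Form $A$ by keeping each element of $R$ with probability $\zeta^2$, so that $A$ is $q$-random. Let $Z$ be the sum of $\phi_i(x_i)$ over flat $i\in A$.

Given $R$, $A$ and the blocks outside $R$, the summands are independent and have mean zero. A flat block satisfies $\|\phi_i\|_4^4\le\zeta^2w_i+\kappa'$. So
$$\mathbb EZ^4\le\zeta^2(\zeta^2X+k\kappa')+3\zeta^4\,\mathbb E\Big(\sum_{i\text{ flat}}w_i\Big)^2\le3\zeta^4X.$$
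Since $g$ is Boolean, $\mathbb E|g-\mathbb E_Ag|^{4/3}\le\mathbb E|g-\mathbb E_Ag|=2\operatorname{NS}(q)$. Hölder's inequality now gives
$$\zeta^2X=\mathbb E[gZ]=\mathbb E[(g-\mathbb E_Ag)Z]\le(2\zeta^2pW\nu)^{3/4}(3\zeta^4X)^{1/4}.$$
Thus $X\le(24\zeta^2)^{1/3}pW\nu<p\nu/256$, a contradiction.

*Step 3: the other blocks are often sensitive.* The left side of (8) is at most
$$X+s'\theta+\tfrac14\Pr[\text{at least }s'\text{ blocks of }R\text{ are not flat}].$$
As $s'\theta\le p\nu/512$, the probability here is at least $p\nu/128$.

Fix $R$ and the blocks outside it such that this event holds. Let $i$ be a block that is not flat. For each $a$ with $|\phi_i(a)|>\zeta$, we have $\Pr_{x_R}[g(x[i\to a])\ne g(x)]>\zeta$. These values of $a$ have total probability at least $\kappa'$. By averaging, with probability at least $\zeta/2$ over $x_R$, at least a $\zeta/2$ fraction of this mass changes $g$. In that case $i$ is sensitive.

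Averaging again over $s'$ such blocks, at least $\zeta s'/4\ge s$ of them are sensitive with probability at least $\zeta/4$. Overall, at least $s$ blocks are sensitive at $x$ with probability at least $\zeta p\nu/512$.

At such an $x$, we have $\operatorname{Down}g(x)=0$. An independent $q$-random set $A$ contains a sensitive block with probability at least $1/2$, because $qs\ge1$. The expectation in the lemma is therefore at least $\zeta p\nu/1024\ge qW\nu/2$. ∎

### 4.4 Fixing One of Many Outcomes Using Samples

Draw independent lists $Y_1,\dots,Y_d$, each with $k^4$ samples of $\mu$. They give computable versions of Down and Up.

- Block $i$ is a *$t$-veto* for $g$ at $x$ if $g(x[i\to y_i])=0$ for some $y\in Y_t$. Set $V_tg(x)=1$ if $g(x)=1$ and there are fewer than $s$ such blocks, and $V_tg(x)=0$ otherwise.
- Given a set $A_t$, let $U_tg(x)$ be the maximum of $g(x[\pi])$ over the empty patch and the patches $\pi=y_{A_t}$ and $\pi=y_{\{i\}}$, for $y\in Y_t$ and $i\in A_t$.

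If $U$ is the maximum over any list of patches, then
$$UV_tg\le V_tUg.\tag{9}$$
To see this, suppose $V_tg(x[\pi])=1$. Then $Ug(x)=1$. A veto for $Ug$ at $x$ must lie outside the domain of $\pi$, so it is also a veto for $g$ at $x[\pi]$. There are fewer than $s$ of these.

#### Amplifying an event that survives the vetoes

**Claim 4.6.** *Let $f$ be a Boolean function independent of the lists. At cost $k^{O(d)}$, counting evaluations of $f$ as oracle calls, one can choose sets $A_1,\dots,A_d$ of total size at most $3\delta k/4$ such that, except with probability $1/k$,*
$$\mathbb E_x\,V_1\cdots V_df\ge\frac1{2N}\quad\Longrightarrow\quad\mathbb E_x\,U_d\cdots U_1f\ge1-\frac\varepsilon4.$$

*Proof.* For $t=1,\dots,d$, let
$$g_t=U_{t-1}\cdots U_1V_{t+1}\cdots V_df.$$
One evaluation of $g_t$ or $U_tg_t$ takes at most $k^{6d}$ evaluations of $f$. Choose $A_t$ as follows.

1. Estimate each $\iota_i(g_t)$ to within $\tau/4$. Let $J$ consist of the indices with estimate at least $3\tau/4$. For correct estimates, (7) gives $|J|\le2/(p\tau)$. If $J$ is larger, replace it by $\emptyset$.
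2. Draw $k$ independent $q$-random sets $A$, replacing any of size above $2qk$ by $\emptyset$. For each, estimate $\mathbb E_xU_tg_t$ with $A_t=A\cup J$ to within $k^{-2}$. Keep the best.

The total size is at most $d(2qk+2/(p\tau))\le3\delta k/4$. With $\operatorname{poly}(k)$ evaluations, all estimates are correct except with probability $k^{-2}$.

*The lists imitate exact averages.* Fix $t$, sets $A_1,\dots,A_{t-1}$, and a further set $A'$. Then $g_t$ is independent of $Y_t$. Say that $Y_t$ *misses* $x$ if $|\mathbb E_{A'}g_t(x)-g_t(x)|\ge\kappa$ but $g_t(x[y_{A'}])=g_t(x)$ for all $y\in Y_t$.

The expected measure of missed points is at most $(1-\kappa)^{k^4}\le e^{-k^2}$. There are at most $d2^{kd}$ choices of $t$ and the sets. By Markov's inequality and a union bound, except with probability $k^{-2}$ the missed measure is at most $k^{-3}$ for all choices at once. In that case, however the sets were selected,
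$$U_tg_t\ge\operatorname{Up}_{A_t}g_t\quad\text{and}\quad V_tg_t\le\operatorname{Down}g_t$$
outside a set of measure $3k^{-2}$.

*Each step makes progress.* Put $a_0=\mathbb E_xV_1\cdots V_df$ and $a_t=\mathbb E_xU_tg_t$. By (9),
$$a_{t-1}\le\mathbb E_xV_tg_t\le\mathbb E_xg_t\le a_t.$$
Consider a step with $\operatorname{Var}g_t\ge\eta$, and let $\Delta=qW\operatorname{Var}(g_t)/2\ge k^{-1/2}$. By Lemma 4.5, a $q$-random set achieves a gap of at least $\Delta/2$ between Up and Down with probability at least $\Delta/2$. It is too large with probability at most $e^{-qk/3}\le\Delta/4$. So, except with probability $e^{-\sqrt k/4}$, one of the $k$ candidates achieves this gap. Then
$$a_t\ge a_{t-1}+\Delta/2-5k^{-2}\ge a_{t-1}+qW\operatorname{Var}(g_t)/8.$$

The failure probabilities sum to less than $1/k$. Suppose no failure occurs, $a_0\ge1/(2N)$, and $a_d<1-\varepsilon/4$. Then every step has $\operatorname{Var}g_t\ge\varepsilon a_{t-1}/4\ge\eta$. Since $d\ge\delta/(8q)$,
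$$a_d\ge\frac{(1+qW\varepsilon/32)^d}{2N}\ge\frac{\exp(\varepsilon\delta W/512)}{2N}>1,$$
which is impossible. ∎

#### Finding an event to amplify

Let $F:\Omega\to[N]$ be the outcome function. For sets $T_1,\dots,T_N$, write
$$T=\bigcup_uT_u,\qquad R_v=\bigcup_{u\ne v}T_u,\qquad P_v=T\setminus R_v.$$
The sets $P_v$ are disjoint. Put $\lambda=k^{-7d}$.

**Construction 4.7 (Covering).** The input is $T_1,\dots,T_N$ and the blocks of $x$ outside $T$. Maintain a list of assignments to $T$, initially empty. An assignment $z$ to $P_v$ is *covered* for $v$ if $F(x[y_{R_v}][z])=v$ for some $y$ in the list. Repeat the following $\lceil N(N+1)\ln(1/\lambda)\rceil$ times, and output the list.

1. For each $v$, sample assignments to $P_v$ from $\mu$ until an uncovered one appears. If $\lambda^{-2}$ tries fail for some $v$, stop and output the list.
2. Combine these $N$ assignments, sample the remaining blocks of $T$ from $\mu$, and append the result.

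**Claim 4.8.** *For every input, with probability at least $1-2\lambda$, the run ends with some $v$ whose uncovered assignments have measure at most $\lambda$.*

*Proof.* Let $\rho_v$ be the current uncovered measure for $v$. While all $\rho_v>\lambda$, an iteration stops with probability at most $Ne^{-1/\lambda}$. Over all iterations this contributes at most $\lambda$.

Condition on an iteration not stopping, and let $y$ be the new assignment. Its parts $y_{P_v}$ are independent, each distributed as $\mu$ conditioned on being uncovered. Replacing one part by an independent copy preserves the law of $y$. So the expected fraction of $\rho_v$ that $y$ covers equals $\Pr[F(x[y_T])=v]$.

These probabilities sum to $1$, so one of them is at least $1/N$. Hence the expectation of $\prod_v\rho_v$, set to zero after stopping, shrinks by a factor of at most $1-1/N$ per iteration. At the end it is at most $\lambda^{N+1}$. By Markov's inequality, the product exceeds $\lambda^N$ with probability at most $\lambda$. ∎

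Identify the blocks with $\mathbb Z_k$, and let $m=\lfloor\delta k/(4Nd)\rfloor$. A *basic set* has the form $\{i:(ai+b\bmod k)<m\}$ with $a\ne0$. It has exactly $m$ elements. In a random basic set, the membership indicators have mean $m/k$ and nonpositive pairwise covariance. By Chebyshev's inequality, it misses a given set of at least $s$ blocks with probability at most
$$\frac k{ms}\le\frac\varepsilon{100Nd}.\tag{10}$$

Let $\mathcal T$ be the family of unions of $d$ basic sets, so that $|\mathcal T|\le k^{2d}$. Choose each $T_v$ as a union of $d$ independent random basic sets. Then $|T|\le\delta k/4$. Also draw one tape $\omega$, holding all the samples needed for a run of Construction 4.7.

Define $f_v(x)=1$ if, for *some* $T'\in\mathcal T$, the run on $x$ with tape $\omega$ and with $T'$ in place of $T_v$ outputs a $y$ such that $F(x[y_{R_v}])=v$. Otherwise let $f_v(x)=0$. This function has three properties.

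- It can be evaluated at cost $k^{O(d)}$.
- When $f_v(x)=1$, the evaluation finds a patch on $R_v$ that gives the outcome $v$.
- It is independent of $T_v$ and of the lists $Y_t$.

**Claim 4.9.** *With probability at least $1-\varepsilon/50$ over $x$, $\omega$, the sets $T_u$ and the lists $Y_t$, some $v$ has $V_1\cdots V_df_v(x)=1$.*

*Proof.* For each $v$ with $V_1\cdots V_df_v(x)=0$, we try to build points $x=x^0,x^1,\dots,x^d$ with $V_{t+1}\cdots V_df_v(x^t)=0$.

At step $t$, if $x^{t-1}$ already satisfies this condition, let $x^t=x^{t-1}$. Otherwise, $V_{t+1}\cdots V_df_v$ has at least $s$ blocks that are $t$-vetoes at $x^{t-1}$. If the $t$-th basic set of $T_v$ contains one, apply the first such veto to obtain $x^t$.

The set of vetoes is independent of that basic set. By (10) and a union bound, all these walks are completed except with probability $\varepsilon/100$. The walk for $v$ ends at a point $z^v$ that agrees with $x$ outside $T$ and has $f_v(z^v)=0$.

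Next we define a set $\mathcal E\subseteq\Omega$ that depends only on $\omega$ and $T_1,\dots,T_N$. Given $z$, run Construction 4.7 on its blocks outside $T$. Let $v^*$ be the least index whose uncovered measure is at most $\lambda$. Put $z\in\mathcal E$ if there is no such index, or if $z_{P_{v^*}}$ is uncovered for $v^*$. The run does not read $z_T$, so Claim 4.8 gives $\mathbb E\,\mu(\mathcal E)\le3\lambda$.

Suppose that every $v$ has $V_1\cdots V_df_v(x)=0$ and all the walks are completed. The points $z^1,\dots,z^N$ lead to the same run. If $v^*$ does not exist, they all lie in $\mathcal E$. Otherwise $f_{v^*}(z^{v^*})=0$ and $T_{v^*}\in\mathcal T$ imply $z^{v^*}\in\mathcal E$.

Every endpoint arises from $x$ by one of at most $(k^5+1)^d$ patterns. A pattern specifies, for each $t$, either no change or a block and a position in $Y_t$. Each fixed pattern produces a $\mu$-distributed point independent of $\mathcal E$. So the probability that any pattern reaches $\mathcal E$ is at most $3\lambda(k^5+1)^d\le\varepsilon/100$. ∎

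*Proof of Theorem 3.2.* In the setup, draw the lists, the sets $T_u$ and the tape. For each $v$, apply Claim 4.6 to $f_v$ and estimate $\mathbb E_xU_d\cdots U_1f_v$ to within $\varepsilon/8$. Announce the value $v$ with the largest estimate. Corrupt $R_v$ together with the sets $A_1,\dots,A_d$ chosen for it. This is at most $\delta k$ blocks.

To tamper, complete the honest blocks to a point $x$ using fresh samples. Search the at most $k^{6d}$ patches $\pi$ of $U_d\cdots U_1$ for one with $f_v(x[\pi])=1$. The evaluation of $f_v$ then supplies a further patch on $R_v$ that makes $F=v$. The total cost is $k^{O(d)}$.

By Claim 4.9 and Markov's inequality, except with probability $\varepsilon/25$ over the setup, we have $\sum_u\mathbb E_xV_1\cdots V_df_u\ge1/2$. Some $u$ then meets the hypothesis of the implication in Claim 4.6. With $\operatorname{poly}(k)$ samples per estimate, all $N$ applications of that claim and all final estimates succeed except with probability $2N/k\le\varepsilon/4$. In that case the announced value is obtained with probability at least $1-\varepsilon/2$. The total failure probability is below $\varepsilon$. ∎

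## 5 Conclusion and Some Questions

Sublinear attacks on product distributions remain efficient when the attacker must choose its positions in advance. For targeted attacks on the Boolean cube, the worst-case mask size is $\Theta(n/\log n)$ for both efficient and unbounded attackers. For full-information coin tossing against small linear coalitions, the round complexity is $\log^*n\pm O(1)$ for both. We leave two questions.

**The exact cost of an efficient untargeted attack.** In one round, our upper bound is $O(n/\log n)$, while the functions of [AL93] give a lower bound of $\Omega(n/\log^2n)$. Can a polynomial-time attacker meet the lower bound? Random resampling alone cannot do so. For majority and a coalition of density $\delta$, it succeeds with probability $e^{-\Omega(1/\delta)}$ on a constant fraction of the inputs.

**The right cryptographic assumption.** Corollary 3.5 makes one-way functions necessary for constant-round broadcast protocols that resist linear static coalitions. Are they sufficient without private channels, or do such protocols imply key agreement?
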